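\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Mbar}{\overline{\bm{M}}}

\title{An Explicit Core Allocation for the Mean-Variance Reinsurance Game\\ in Peer-to-Peer Insurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boonen, Ng, Ng and Nguyen (2026) study a peer-to-peer (P2P) pool whose members share losses linearly and actuarially fairly, and cede part of them to a reinsurer. We give a short proof of their theorem that the associated coalition game has a non-empty core. The assumptions are theirs: mean-variance preferences, positive expected losses, a positive definite covariance matrix, and no sign constraints on the shares. We exhibit a core element: each agent receives half her risk aversion times the variance of the change in the loss she bears. The proof consists of one first-order condition and one completion of the square. It uses no balancedness theorem, no duality and no formula for the optimal contract. With real-valued safety loadings and under their parameter conditions, we also obtain short proofs of their two other theorems, on Joint-Pareto-optimal and Bowley-optimal contracts. An example shows that an intermediate inequality in the original proof of the core theorem can fail.
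\end{abstract}

\noindent\textbf{Keywords:} Peer-to-peer risk sharing, Optimal reinsurance, Pareto optimality, Core, Cooperative game theory.

\noindent\textbf{JEL Classification:} C71, C72, G22

\section{Introduction}

A peer-to-peer (P2P) insurance pool can reduce its members' risk in two ways: by redistributing losses among them, and by buying reinsurance. \citet{BNNN}, hereafter BNNN, combine both in a mean-variance model and treat the reinsurer as a strategic agent. In their Pareto design the pool and the reinsurer cooperate. In their Bowley design the reinsurer quotes prices and the pool responds.

Cooperation lasts only if no group of agents does better by leaving, and in this model the members can leave and go on sharing losses without the reinsurer. The main existence theorem of BNNN (their Theorem 3.5) says that the gain from cooperation can nevertheless be divided so that no group wants to leave: the core is non-empty. The purpose of the present paper is to prove this theorem in a few lines.

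\subsection{Contributions}

Let $X_i$ be the loss of agent $i$ before the scheme is formed, with $X_R=0$ for the reinsurer. Let $Y_i$ be the loss she bears under the efficient sharing rule, and let $\gamma_i$ be her risk aversion. Theorem \ref{Thm:Core} shows, under the standing assumptions of BNNN alone, that
\[
c_i^*=\frac{\gamma_i}{2}\,Var(Y_i-X_i)
\]
is a core allocation. The reason is a single identity. The total gain of any feasible rule is a sum with one term for each agent. The term of agent $i$ is at most $c_i^*$, and it is zero if she keeps her own loss. This gives all the core inequalities at once.

We then derive the other two theorems of BNNN, allowing safety loadings of either sign as their proofs do. Theorem \ref{Thm:JPO} characterizes Joint-Pareto (JP) optimality. Their parameter condition is used there for the existence of JP-optimal contracts and for two equivalent programs, but not for the characterization itself. Theorem \ref{Thm:BO} gives the Bowley optimum under their two parameter conditions, and Proposition \ref{Prop:Loss} computes its welfare loss exactly. No proof relies on a result of BNNN or on any other cited result. We do not revisit their criteria for nonnegative or common loadings.

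\subsection{Related Literature}

The study of the core of a reinsurance market goes back at least to \citet{BL81}. There are two standard ways to prove that the core of such a game is non-empty.

The first is balancedness. One averages the optimal plans of the coalitions with balanced weights, applies Jensen's inequality, and invokes the theorem of \citet{Bon63} and \citet{Sha67}. This is the argument for market games of \citet{SS69}. \citet[Theorem 3]{BWL26} prove balancedness of risk-sharing games with convex risk measures, and \citet[Appendix E.2]{Meng26} gives the averaging argument for insurance pools with convex restrictions on indemnities. It can be adapted to the present game, but it leaves the existence of a core element to linear programming duality and does not identify one. BNNN apply the Bondareva--Shapley theorem in a different way, through an auxiliary game. Section \ref{Sec:Numeric} shows that the inequality they derive for that game is false in general, so the proof below also closes a gap.

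The second way is pricing. One obtains equilibrium prices or multipliers by duality and gives each agent her best payoff at those prices; see \citet{Owen75}, \citet{SS75} and, for risk sharing, \citet[Section 3.3]{BWL26}. This is the closest antecedent of our proof. The idea that competitive payoffs lie in the core is classical, and risk aversion times the variance of the net trade is the familiar form of the gain in a competitive mean-variance market, such as that of \citet[Section 2]{Ant12}. Our observation is that this expression still gives a core element under the actuarial fairness constraints, which tie each member's position to the reinsurer's, and that it can be verified directly, without constructing prices. These earlier methods cover more general preferences than ours, which is specific to variance.

The model, the closed-form contracts and the parameter conditions below are due to BNNN, who extend the P2P rule of \citet{FLT23}. Maximizing total welfare first and dividing it through premiums afterwards is a standard method; see \citet{AB18}. Lemma \ref{Lem:Box} uses the usual estimate for diagonally dominant matrices \citep{Var75}.

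Section \ref{Sec:Model} recalls the model. Section \ref{Sec:Pareto} treats the Pareto design and contains the whole proof of the core theorem. Section \ref{Sec:Bowley} treats the Bowley design, Section \ref{Sec:Numeric} gives an example, and Section \ref{Sec:Conclusion} concludes. The longer proofs of the supplementary results are in the Appendix.

\section{Model Formulations}\label{Sec:Model}

\subsection{Basic setting and risk sharing}

The members form the set $\cT=\{1,\dots,n\}$, $n\ge2$. The reinsurer is denoted by $R$, and $\cN=\cT\cup\{R\}$ is the set of agents. The members' losses $\bm X=(X_1,\dots,X_n)^\top$ have mean $\bm\mu$, with all $\mu_i>0$, and positive definite covariance matrix $\bm\Sigma=(\sigma_{ij})$. We write $\sigma_i^2=\sigma_{ii}$ and, throughout,
\[
\ip{\bm x}{\bm y}:=\bm x^\top\bm\Sigma\bm y,\qquad \|\bm x\|^2:=\ip{\bm x}{\bm x}=Var(\bm x^\top\bm X).
\]
The diagonal matrix with diagonal $\bm x$ is $\bm D(\bm x)$, and $\bm 1$ is the vector of ones.

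A \emph{rule} is a pair $(\bm A,\bm p)\in\mathbb R^{n\times n}\times\mathbb R^n$. Let $\bm a_i=(a_{ij})_{j\in\cT}$ be the $i$-th row of $\bm A$, written as a column, and put $\bm a_R:=\bm p$. Under the rule, agent $i\in\cN$ bears the loss $\bm a_i^\top\bm X$.

\begin{definition}[Feasible rule and contract]
A rule is feasible if it is zero conserving and actuarially fair, that is,
\begin{equation}\label{Eq:Feas}
\sum_{i\in\cN}\bm a_i=\bm 1,\qquad \bm\mu^\top\bm a_i+\mu_ip_i=\mu_i\quad(i\in\cT).
\end{equation}
A contract $(\bm A,\bm p,\bm\eta)$ is a feasible rule together with safety loadings $\bm\eta\in\mathbb R^n$.\footnote{BNNN introduce the loadings as nonnegative, but let them range over $\mathbb R^n$ in the proof of their Theorem 3.4 and in the leader's problem, and examine their sign afterwards. Loadings play no role in the core theorem.}
\end{definition}

The feasible rules form an affine space. It contains the status quo $(\bm I,\bm 0)$, in which $\bm a_i=\bm e_i$ for all $i\in\cN$. Here $\bm e_i$ is the $i$-th unit vector for $i\in\cT$, and $\bm e_R:=\bm 0$.

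\subsection{Agents' preferences}

The risk aversions are $\gamma_i>0$ for $i\in\cT$ and $\gamma_R\ge0$. Member $i$ pays the reinsurer the premium $(1+\eta_i)\mu_ip_i$. The mean-variance disutilities of Member $i$ and of the reinsurer are
\[
u_i:=\bm\mu^\top\bm a_i+\frac{\gamma_i}{2}\|\bm a_i\|^2+(1+\eta_i)\mu_ip_i,\qquad
v:=\frac{\gamma_R}{2}\|\bm p\|^2-\sum_{i\in\cT}\eta_i\mu_ip_i .
\]
The plan manager, who acts for the pool, has disutility $u:=\sum_{i\in\cT}u_i$.

\subsection{Individual rationality}

By \eqref{Eq:Feas}, the welfare gains over the status quo are
\begin{equation}\label{Eq:Gain}
\omega_i=\frac{\gamma_i}{2}\left(\|\bm e_i\|^2-\|\bm a_i\|^2\right)-\eta_i\mu_ip_i\quad(i\in\cT),\qquad \omega_R=-v .
\end{equation}
Let $\mathcal{IR}$ be the set of contracts with $\omega_i\ge0$ for all $i\in\cN$. The total gain does not depend on the loadings:
\begin{equation}\label{Eq:W}
W(\bm A,\bm p):=\sum_{i\in\cN}\omega_i=\sum_{i\in\cN}\frac{\gamma_i}{2}\left(\|\bm e_i\|^2-\|\bm a_i\|^2\right).
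\end{equation}
If no $p_i$ is zero, the loadings can divide this total in any way. Indeed, given $(c_i)_{i\in\cN}$ with sum $W(\bm A,\bm p)$, the choice
\begin{equation}\label{Eq:Split}
\eta_i=\frac{1}{\mu_ip_i}\left[\frac{\gamma_i}{2}\left(\|\bm e_i\|^2-\|\bm a_i\|^2\right)-c_i\right]\quad(i\in\cT)
\end{equation}
gives $\omega_i=c_i$ for all $i\in\cT$, and hence $\omega_R=c_R$.

\section{Pareto Design}\label{Sec:Pareto}

When all agents cooperate, they minimize $u+v$. Since $u+v+W$ is constant, this is the problem
\begin{equation}\label{Prob:RS}
\max_{\bm A,\bm p}\ W(\bm A,\bm p)\quad\text{s.t. \eqref{Eq:Feas}}.
\end{equation}

\subsection{Cooperative game study and the core}

A coalition $\cC\subseteq\cN$ that leaves the scheme shares its own members' losses in a zero-conserving and actuarially fair way, and it has access to reinsurance only if $R\in\cC$. We record such an arrangement as a rule for all agents by leaving the outsiders at the status quo. Thus a feasible rule is \emph{available to} $\cC$ if
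\[
\bm a_i=\bm e_i\quad(i\notin\cC),\qquad a_{ij}=0\quad(i\in\cC,\ j\in\cT\setminus\cC).
\]
Outsiders contribute nothing to \eqref{Eq:W}, so the worth of $\cC$ in the game of BNNN is
\[
\cB(\cC):=\sup\{W(\bm A,\bm p):(\bm A,\bm p)\text{ is available to }\cC\}.
\]
The core of the game is
\[
core(\cN,\cB):=\Big\{\bm c\in\mathbb R_+^{n+1}:\ \sum_{i\in\cN}c_i=\cB(\cN),\ \ \sum_{i\in\cC}c_i\ge\cB(\cC)\text{ for all }\emptyset\ne\cC\subseteq\cN\Big\}.
\]
The following is our main result. It contains Theorem 3.5 of BNNN.

\begin{theorem}[Non-emptiness of the core]\label{Thm:Core}
Problem \eqref{Prob:RS} has a unique solution $(\bm A^*,\bm p^*)$, and the vector $\bm c^*$ defined by
\[
c_i^*:=\frac{\gamma_i}{2}\|\bm a_i^*-\bm e_i\|^2\quad(i\in\cN)
\]
belongs to $core(\cN,\cB)$.
\end{theorem}

\begin{proof}
Problem \eqref{Prob:RS} minimizes $\sum_{i\in\cN}\gamma_i\|\bm a_i\|^2$ over the affine space \eqref{Eq:Feas}. On that space $\bm A$ determines $\bm p$, and the sum is a strictly convex quadratic function of $\bm A$. So there is a unique solution $(\bm A^*,\bm p^*)$.

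Let $(\bm A,\bm p)$ be feasible. As the status quo is also feasible, so is the rule $(\bm a_i^*+s(\bm a_i-\bm e_i))_{i\in\cN}$ for every $s\in\mathbb R$. The first-order condition at $s=0$ is
\begin{equation}\label{Eq:FOC}
\sum_{i\in\cN}\gamma_i\ip{\bm a_i^*}{\bm a_i-\bm e_i}=0 .
\end{equation}
Multiply the identity
\[
\|\bm e_i\|^2-\|\bm a_i\|^2=\|\bm a_i^*-\bm e_i\|^2-\|\bm a_i^*-\bm a_i\|^2-2\ip{\bm a_i^*}{\bm a_i-\bm e_i}
\]
by $\gamma_i/2$ and sum over $i\in\cN$. By \eqref{Eq:FOC},
\begin{equation}\label{Eq:Key}
W(\bm A,\bm p)=\sum_{i\in\cN}\left(c_i^*-\frac{\gamma_i}{2}\|\bm a_i^*-\bm a_i\|^2\right).
\end{equation}
Taking $(\bm A,\bm p)=(\bm A^*,\bm p^*)$ gives $\cB(\cN)=\sum_{i\in\cN}c_i^*$. If $(\bm A,\bm p)$ is available to $\cC$, then the terms of \eqref{Eq:Key} with $i\notin\cC$ vanish, because $\bm a_i=\bm e_i$, and each remaining term is at most $c_i^*$. Hence $\cB(\cC)\le\sum_{i\in\cC}c_i^*$. Finally, $\bm c^*\ge\bm 0$ by definition.
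\end{proof}

The proof covers a risk-neutral reinsurer, and it treats coalitions with and without the reinsurer alike. Nothing below is needed for it.

\subsection{Characterization of Joint-Pareto optimality}

\begin{definition}[Joint-Pareto optimality]
A contract in $\mathcal{IR}$ is JP-optimal if no contract in $\mathcal{IR}$ gives every agent at least the same gain and some agent a larger one. The set of such contracts is denoted by $\mathcal{JPO}$.
\end{definition}

To obtain the optimal rule in closed form, we first optimize $\bm A$ for a given $\bm p$. This step will also serve in the Bowley design. Put
\[
g:=\Big(\sum_{j\in\cT}\gamma_j^{-1}\Big)^{-1},\qquad k:=(\bm\mu^\top\bm\Sigma^{-1}\bm\mu)^{-1},\qquad \bm h:=k\bm\Sigma^{-1}\bm\mu,
\]
\[
\bm M:=g(\bm\Sigma-k\bm\mu\bm\mu^\top)+k\bm D\big((\gamma_i\mu_i^2)_{i\in\cT}\big),\qquad \Mbar:=\bm M+\gamma_R\bm\Sigma .
\]
For $\bm p\in\mathbb R^n$, write $\bm q:=\bm 1-\bm p$ and $\bm b:=\bm q-(\bm\mu^\top\bm q)\bm h$, and let $\bm A(\bm p)$ be the matrix with rows
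\[
\bm a_i(\bm p):=\mu_iq_i\bm h+\frac{g}{\gamma_i}\bm b\quad(i\in\cT).
\]

\begin{lemma}\label{Lem:M}
The matrices $\bm M$ and $\Mbar$ are positive definite. For every $\bm p\in\mathbb R^n$, the rule $(\bm A(\bm p),\bm p)$ is feasible, and $\bm A(\bm p)$ is the unique minimizer of $\sum_{i\in\cT}\gamma_i\|\bm a_i\|^2$ among all $\bm A$ with $(\bm A,\bm p)$ feasible. The minimum is $\bm q^\top\bm M\bm q$, and
\begin{equation}\label{Eq:Row}
\|\bm a_i(\bm p)\|^2=k\mu_i^2q_i^2+(g/\gamma_i)^2\|\bm b\|^2,\qquad \|\bm b\|^2=\|\bm q\|^2-k(\bm\mu^\top\bm q)^2 .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{App:M}.
\end{proof}

The conditions of BNNN for interior reinsurance are instances of one criterion. For an $n\times n$ matrix $\bm Q$, let
\[
L_i(\bm Q):=\sum_{m\ne i}(Q_{im})_+,\qquad U_i(\bm Q):=Q_{ii}-\sum_{m\ne i}(-Q_{im})_+ .
\]

\begin{lemma}\label{Lem:Box}
If $\bm Q\bm x=\bm y$ and $L_i(\bm Q)<y_i<U_i(\bm Q)$ for all $i\in\cT$, then $\bm x\in(0,1)^n$.
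\end{lemma}

\begin{proof}
See Appendix \ref{App:Box}.
\end{proof}

Written in terms of the entries of $\bm M$ and $\Mbar$, the condition in Proposition 3.3 and Theorem 3.4 of BNNN is
\begin{equation}\label{Cond:P}
L_i(\Mbar)<(\bm M\bm 1)_i<U_i(\Mbar)\quad\text{for all }i\in\cT .
\end{equation}
(To match their display, subtract $(\bm M\bm 1)_i$ and $\sum_{m\neq i}M_{im}$ as appropriate, using $M_{im}=g(\sigma_{im}-k\mu_i\mu_m)$ for $m\ne i$. Their two inequalities read $-\gamma_R\sigma_i^2+\sum_{m\ne i}(-\overline M_{im})_+<-\sum_{m\ne i}M_{im}<M_{ii}-L_i(\Mbar)$.)

\begin{proposition}\label{Prop:RS}
The solution of Problem \eqref{Prob:RS} is $\bm p^*=\Mbar^{-1}\bm M\bm 1$, $\bm A^*=\bm A(\bm p^*)$, and
\begin{equation}\label{Eq:Wp}
W(\bm A(\bm p),\bm p)=\cB(\cN)-\tfrac12(\bm p-\bm p^*)^\top\Mbar(\bm p-\bm p^*)\quad\text{for all }\bm p\in\mathbb R^n.
\end{equation}
If Condition \eqref{Cond:P} holds, then $\bm p^*\in(0,1)^n$.
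\end{proposition}

\begin{proof}
By Lemma \ref{Lem:M}, the best rule for a given $\bm p$ is $(\bm A(\bm p),\bm p)$, and its total gain is a constant minus $\frac12\bm q^\top\bm M\bm q+\frac{\gamma_R}{2}\|\bm p\|^2$. Up to a constant, it therefore equals $\bm p^\top\bm M\bm 1-\frac12\bm p^\top\Mbar\bm p$. Completing the square gives $\bm p^*$ and \eqref{Eq:Wp}. The last claim is Lemma \ref{Lem:Box}.
\end{proof}

The next statement contains Theorem 3.4 of BNNN.

\begin{theorem}[Characterization of Joint-Pareto optimality]\label{Thm:JPO}
We have $\mathcal{JPO}=\mathcal Z$, where $\mathcal Z$ is the set of contracts in $\mathcal{IR}$ whose rule solves Problem \eqref{Prob:RS}. If Condition \eqref{Cond:P} holds, then this set is non-empty, and for every $\bm\eta\in\mathbb R^n$ the following are equivalent:
\begin{enumerate}
\item[(i)] $(\bm A^*,\bm p^*,\bm\eta)\in\mathcal{JPO}$.
\item[(ii)] For some $d_1,\dots,d_n\in\mathbb R$, the contract $(\bm A^*,\bm p^*,\bm\eta)$ minimizes $v$ over the contracts in $\mathcal{IR}$ with $\bm p>\bm 0$ and $u_i=d_i$ for all $i\in\cT$.
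\item[(iii)] For some $d_R\in\mathbb R$, the contract $(\bm A^*,\bm p^*,\bm\eta)$ minimizes $u$ over the contracts in $\mathcal{IR}$ with $\bm p>\bm 0$ and $v=d_R$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{App:JPO}.
\end{proof}

\subsection{Coalitional stability and premium decision}

A contract in $\mathcal{IR}$ is \emph{coalitionally stable} if no coalition $\cC$ has a contract, with a rule available to $\cC$, that leaves each of its agents at least as well off and one of them better off. Theorem \ref{Thm:Core} yields a stable premium explicitly.

\begin{corollary}\label{Cor:Stable}
Suppose that $p_i^*\ne0$ for all $i\in\cT$, as is the case under Condition \eqref{Cond:P}, and set
\[
\eta_i^*:=\frac{\gamma_i\ip{\bm a_i^*}{\bm e_i-\bm a_i^*}}{\mu_ip_i^*}\quad(i\in\cT).
\]
Then $(\bm A^*,\bm p^*,\bm\eta^*)$ has gains $\bm c^*$, is JP-optimal, and is coalitionally stable.
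\end{corollary}

\begin{proof}
These are the loadings \eqref{Eq:Split} for $\bm c^*\ge\bm 0$, so the contract lies in $\mathcal Z=\mathcal{JPO}$. A successful deviation by $\cC$ would have total gain above $\sum_{i\in\cC}c_i^*\ge\cB(\cC)$, which is impossible.
\end{proof}

We make no claim about the sign of $\bm\eta^*$.

\section{Bowley Design}\label{Sec:Bowley}

\subsection{Problem formulation}

In this design the reinsurer chooses $\bm\eta$ first. The plan manager then minimizes $u$ over the feasible rules (the follower's problem). Anticipating this response, the reinsurer minimizes $v$ over $\bm\eta$ (the leader's problem). As in BNNN, individual rationality is checked afterwards.

\begin{definition}[Bowley optimality]
A contract $(\bm A,\bm p,\bm\eta)$ is Bowley-optimal if $\bm\eta$ solves the leader's problem, $(\bm A,\bm p)$ solves the follower's problem for $\bm\eta$, and the contract lies in $\mathcal{IR}$.
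\end{definition}

A solution of the follower's problem minimizes $\sum_{i\in\cT}u_i$. It is therefore Pareto optimal among the members at the given loadings, as BNNN require.

\subsection{Bowley optimum}

Define
\[
\bm p^B:=(2\bm M+\gamma_R\bm\Sigma)^{-1}\bm M\bm 1,\qquad \bm A^B:=\bm A(\bm p^B),\qquad \bm\eta^B:=\bm D(\bm\mu)^{-1}\bm M(\bm 1-\bm p^B).
\]
In our notation, the two conditions in Theorem 4.8 of BNNN are that, for all $i\in\cT$,
\begin{gather}
L_i(\bm M)<\mu_i\eta_i^B<U_i(\bm M),\label{Cond:B1}\\
U_i(\bm M)\le\frac{\gamma_i}{2}\Big(\sigma_i^2-k\mu_i^2-(g/\gamma_i)^2\sum_{j,l\in\cT}(\sigma_{jl})_+\Big).\label{Cond:B2}
\end{gather}

\begin{theorem}[Bowley optimum]\label{Thm:BO}
The leader's problem has the unique solution $\bm\eta^B$, the follower's unique response to it is $(\bm A^B,\bm p^B)$, and the reinsurer's gain is positive. If Conditions \eqref{Cond:B1} and \eqref{Cond:B2} hold, then $(\bm A^B,\bm p^B,\bm\eta^B)$ is Bowley-optimal, with $\bm p^B\in(0,1)^n$ and $\bm\eta^B>\bm 0$.
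\end{theorem}

\begin{proof}
See Appendix \ref{App:BO}.
\end{proof}

\subsection{Comparison of Bowley and Pareto optima}

The following gives Proposition 4.11 and Corollary 4.12 of BNNN, together with the size of the loss.

\begin{proposition}\label{Prop:Loss}
The contract $(\bm A^B,\bm p^B,\bm\eta^B)$ is not JP-optimal, and
\[
\cB(\cN)-W(\bm A^B,\bm p^B)=\tfrac12(\bm M\bm p^B)^\top\Mbar^{-1}(\bm M\bm p^B)>0 .
\]
\end{proposition}

\begin{proof}
We have $\Mbar\bm p^*=\bm M\bm 1=(\Mbar+\bm M)\bm p^B$. Hence $\Mbar(\bm p^*-\bm p^B)=\bm M\bm p^B$, which is nonzero because $\bm M$ is invertible and $\bm p^B\neq\bm 0$. Now apply \eqref{Eq:Wp} and Theorem \ref{Thm:JPO}.
\end{proof}

\section{Numerical Illustration}\label{Sec:Numeric}

Take
\[
n=2,\qquad \bm\mu=\bm 1,\qquad \sigma_1^2=\sigma_2^2=1,\qquad \sigma_{12}=\tfrac34,\qquad \gamma_1=\gamma_2=\gamma_R=1 .
\]
Equal sharing minimizes the sum of variances within any coalition, and here it is actuarially fair. So $\bm a_1^*=\bm a_2^*=\bm p^*=\frac13\bm 1$ and $\bm c^*=(\frac19,\frac19,\frac7{36})$. Corollary \ref{Cor:Stable} gives the loadings $\eta_1^*=\eta_2^*=\frac7{12}$. Single agents have worth zero, and Table \ref{Tab:Core} lists the other core constraints.

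\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Coalition $\cC$ & $\{1,2\}$ & $\{1,R\}$ & $\{2,R\}$ & $\cN$\\
\midrule
$\cB(\cC)$ & $1/8$ & $1/4$ & $1/4$ & $5/12$\\
$\sum_{i\in\cC}c_i^*$ & $2/9$ & $11/36$ & $11/36$ & $5/12$\\
\bottomrule
\end{tabular}
\caption{Coalition worths and the allocation $\bm c^*$.}
\label{Tab:Core}
\end{table}

This example also locates the gap in Appendix D of the February 2026 version of BNNN. The argument there uses the inequality $\sum_{\mathcal S\subseteq\cT}\lambda_{\mathcal S}\cB(\mathcal S\cup\{R\})\le\cB(\cN)$ for all weights $\lambda_{\mathcal S}\ge0$ such that $\sum_{\mathcal S\ni i}\lambda_{\mathcal S}=1$ for each member $i$. With $\lambda_{\{1\}}=\lambda_{\{2\}}=1$, it would say that $\frac14+\frac14\le\frac5{12}$. It fails because these weights count the reinsurer's capacity twice. The statement of their theorem is unaffected, by Theorem \ref{Thm:Core}.

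For the Bowley design, $\bm M\bm 1=\frac78\bm 1$ and $\bm\Sigma\bm 1=\frac74\bm 1$, so $\bm p^B=\frac14\bm 1$ and $\bm\eta^B=\frac{21}{32}\bm 1$. Each member gains $\frac{23}{256}$ and the reinsurer gains $\frac7{32}$. The total is $\frac7{384}$ below $\cB(\cN)$, in agreement with Proposition \ref{Prop:Loss}.

\section{Conclusion}\label{Sec:Conclusion}

In the mean-variance P2P model of BNNN, the efficient rule itself tells us how to divide the gain from cooperation in a stable way: each agent receives half her risk aversion times the variance of her net trade. The verification is the identity \eqref{Eq:Key}. It uses the constraints only through the fact that they define an affine space containing the status quo. If the shares were required to be nonnegative, \eqref{Eq:FOC} could fail, and we do not claim the formula for $\bm c^*$ in that setting.

\appendix

\section{Proof of Lemma \ref{Lem:M}}\label{App:M}

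We have $\bm\mu^\top\bm h=1$ and $\ip{\bm h}{\bm x}=k\bm\mu^\top\bm x$ for all $\bm x$. Hence $\|\bm h\|^2=k$, $\bm\mu^\top\bm b=0$ and $\ip{\bm h}{\bm b}=0$. It follows that $\bm\mu^\top\bm a_i(\bm p)=\mu_iq_i$ and $\sum_{i\in\cT}\bm a_i(\bm p)=(\bm\mu^\top\bm q)\bm h+\bm b=\bm q$, so the rule is feasible. Pythagoras' theorem gives \eqref{Eq:Row}, and therefore
\[
\sum_{i\in\cT}\gamma_i\|\bm a_i(\bm p)\|^2=k\sum_{i\in\cT}\gamma_i\mu_i^2q_i^2+g\|\bm b\|^2=\bm q^\top\bm M\bm q .
\]
The middle expression is positive for $\bm q\ne\bm 0$. So $\bm M$ is positive definite, and so is $\Mbar$.

If $(\bm A,\bm p)$ is feasible, then the differences $\bm z_i:=\bm a_i-\bm a_i(\bm p)$ satisfy $\ip{\bm h}{\bm z_i}=k\bm\mu^\top\bm z_i=0$ and $\sum_{i\in\cT}\bm z_i=\bm 0$. Thus $\sum_{i\in\cT}\gamma_i\ip{\bm a_i(\bm p)}{\bm z_i}=g\sum_{i\in\cT}\ip{\bm b}{\bm z_i}=0$, and
\[
\sum_{i\in\cT}\gamma_i\|\bm a_i\|^2=\bm q^\top\bm M\bm q+\sum_{i\in\cT}\gamma_i\|\bm z_i\|^2 .
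\]
This proves minimality and uniqueness.

\section{Proof of Lemma \ref{Lem:Box}}\label{App:Box}

The interval $(L_i(\bm Q),U_i(\bm Q))$ has midpoint $\frac12(\bm Q\bm 1)_i$ and length $\delta_i:=Q_{ii}-\sum_{m\ne i}|Q_{im}|$, which is positive by hypothesis. So $\bm z:=\bm x-\frac12\bm 1$ satisfies $|(\bm Q\bm z)_i|<\delta_i/2$ for all $i$. Choose $i$ with $|z_i|$ largest. Then $\delta_i|z_i|\le|(\bm Q\bm z)_i|<\delta_i/2$, so every coordinate of $\bm z$ lies in $(-\frac12,\frac12)$.

\section{Proof of Theorem \ref{Thm:JPO}}\label{App:JPO}

A Pareto improvement increases $W$, so $\mathcal Z\subseteq\mathcal{JPO}$. Conversely, take a contract in $\mathcal{IR}$ with $W(\bm A,\bm p)<\cB(\cN)$. By \eqref{Eq:Wp}, there is a vector $\bm p'$ near $\bm p^*$, with no zero coordinate, such that $W(\bm A(\bm p'),\bm p')>W(\bm A,\bm p)$. Under this new rule, use \eqref{Eq:Split} to give each agent her old gain plus an equal share of the increase. The resulting contract lies in $\mathcal{IR}$ and is better for everyone. Hence $\mathcal{JPO}\subseteq\mathcal Z$.

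Now assume \eqref{Cond:P}, so that $\bm p^*>\bm 0$ by Proposition \ref{Prop:RS}. Applying \eqref{Eq:Split} to the rule $(\bm A^*,\bm p^*)$ and the vector $\bm c^*\ge\bm 0$ of Theorem \ref{Thm:Core} gives an element of $\mathcal Z$.

If (i) holds, let $d_i$ and $d_R$ be the values of $u_i$ and $v$ at $(\bm A^*,\bm p^*,\bm\eta)$. This contract is admissible in both programs, and it minimizes $u+v$ over all contracts. So it minimizes $v$ when the $u_i$ are fixed, and $u$ when $v$ is fixed. This gives (ii) and (iii). Conversely, each of (ii) and (iii) requires $(\bm A^*,\bm p^*,\bm\eta)\in\mathcal{IR}$, which places the contract in $\mathcal Z=\mathcal{JPO}$.

\section{Proof of Theorem \ref{Thm:BO}}\label{App:BO}

By \eqref{Eq:Feas}, $u=\bm\mu^\top\bm 1+\frac12\sum_{i\in\cT}\gamma_i\|\bm a_i\|^2+\bm p^\top\bm D(\bm\mu)\bm\eta$. By Lemma \ref{Lem:M}, the follower takes $\bm A=\bm A(\bm p)$ and minimizes $\frac12\bm q^\top\bm M\bm q-\bm q^\top\bm D(\bm\mu)\bm\eta$ over $\bm q=\bm 1-\bm p$. The unique solution is given by
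\begin{equation}\label{Eq:Demand}
\bm M(\bm 1-\bm p)=\bm D(\bm\mu)\bm\eta .
\end{equation}
This is a bijection between $\bm\eta$ and $\bm p$, so the leader may as well choose $\bm p$. Her gain is
\[
\omega_R=\bm p^\top\bm M(\bm 1-\bm p)-\frac{\gamma_R}{2}\|\bm p\|^2=\bm p^\top\bm M\bm 1-\tfrac12\bm p^\top(2\bm M+\gamma_R\bm\Sigma)\bm p .
\]
Its unique maximizer is $\bm p^B$, which corresponds to $\bm\eta^B$. The maximum is positive, since $\bm p^B\ne\bm 0$ and $\bm p=\bm 0$ has gain zero.

Assume \eqref{Cond:B1} and \eqref{Cond:B2}. By \eqref{Eq:Demand} and Lemma \ref{Lem:Box}, $\bm q=\bm 1-\bm p^B$ lies in $(0,1)^n$. Also $\bm\eta^B>\bm 0$, since $L_i(\bm M)\ge0$. Therefore \eqref{Eq:Row} and \eqref{Cond:B1} give
\[
\|\bm a_i(\bm p^B)\|^2\le k\mu_i^2+(g/\gamma_i)^2\sum_{j,l\in\cT}(\sigma_{jl})_+,\qquad \eta_i^B\mu_ip_i^B<U_i(\bm M).
\]
Substituting these bounds into \eqref{Eq:Gain} and using \eqref{Cond:B2} gives $\omega_i>0$ for every member. The contract thus lies in $\mathcal{IR}$ and is Bowley-optimal.

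\end{document}
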